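# Sharp Limits of the Linear Theory of Orientation Selectivity in Random Recurrent Rate Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Orientation tuning in random recurrent networks is often described by a linear theory, which is expected to hold while the network is stable. We determine how much of this theory can be guaranteed. We consider inhibition-dominated rate networks with fixed in-degrees, uniform or distance-dependent connectivity, and any smooth, bounded, increasing transfer function. The limit of large size is taken before the limit of long time.

If such a network reaches a stationary response, the best linear function of its inputs explains at least one half of the variance of its membrane potentials, at any coupling and any input strength. If the input is also weakly tuned, or has Gaussian tuning vectors, at least two thirds of the tuning variance of the potentials lies in the cosine component. Firing rates obey both bounds in the limit of weak tuning.

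Neither constant can be improved. Both are approached by stable networks with the integrate-and-fire transfer function and vanishing input modulation. In these networks, selectivity grows as the square root of the modulation, and tuning curves acquire Brownian statistics.

## Introduction

Neurons can be selective for orientation even when their recurrent connections are unrelated to their preferred stimuli [1–3]. Sadeh and Rotter [4] computed the distribution of selectivity in such networks by linearizing about the uniform baseline state. In their theory, responses are linear in the inputs, tuning curves are cosines, and their amplitudes follow a Rice distribution. Simulations led them to conclude that linear mechanisms account for selectivity wherever the linearized dynamics is stable. They improved the fit by adjusting the neuronal gain, and left the contribution of nonlinear mechanisms open.

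How far can such improvements go? One could adjust the gain further, include longer synaptic paths, or replace the response matrix altogether. We ask how well the best linear theory performs in the worst network that still has stationary tuning curves.

The mean-field description of nonlinear random networks is well established [5, 6], including the effect of fixed row sums [7, 8]. It has been proved for independent couplings [9, 10]. Closest to our question is the recent finding that a nonlinear network has the covariance matrix of a linear network driven by an effective noise [11, 12]. There the nonlinear part of the activity is absorbed into the noise, whereas we need to bound its share of the response. Stimulus kernels of chaotic networks have been related to power-law spectra [13], and kernels of deep networks to branching processes [14]. To our knowledge, none of these studies gives a bound on linearity that is uniform in the coupling and the transfer function.

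Here we obtain two such bounds for large rate networks that reach a stationary state. At least 1/2 of the variance of the potentials is linear in the input. For weakly tuned or Gaussian inputs, at least 2/3 of their tuning variance is cosine. We then construct stable networks that approach both constants.

## Methods

### Network Model

We place $N$ neurons on a torus divided into a fixed grid of $B$ patches. Each patch contains an excitatory pool of $fN/B$ neurons and an inhibitory pool of $(1-f)N/B$ neurons. A neuron in patch $a$ receives input from exactly the fractions $\epsilon_E(a-b)$ and $\epsilon_I(a-b)$ of the two pools in patch $b$. These subsets are drawn uniformly and independently, with self-contacts allowed. The nonzero entries of the weight matrix $W$ are $J/\sqrt N$ and $-gJ/\sqrt N$. The case $B=1$ is the random network with fixed in-degrees of [4].

The connectivity enters through

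$$
\gamma^2=\frac{J^2}{B}\sum_b\big[f\epsilon_E(b)(1-\epsilon_E(b))+g^2(1-f)\epsilon_I(b)(1-\epsilon_I(b))\big],
$$

$$
M_{ab}=\frac JB\big[g(1-f)\epsilon_I(a-b)-f\epsilon_E(a-b)\big].
$$

We assume throughout that $\gamma>0$ and that $M+M^T$ is positive definite. Thus inhibition dominates in every spatial mode (cf. [15]).

Deviations from baseline obey

$$
\dot h=-h+Wr+mx,\qquad r_i=\phi(h_i),\qquad h(0)=0. \tag{1}
$$

The transfer function $\phi$ is smooth and bounded, with bounded derivatives, $\phi(0)=0$ and $\phi'>0$. The modulation amplitude is $m>0$. As in [4],

$$
x_i=\cos\psi_i,\qquad \psi_i=2(\theta_i^*-\theta),
$$

where the preferred orientations $\theta_i^*$ are uniform and independent of each other and of $W$. Where explicitly stated, we instead use *Gaussian inputs*, $x_i=X_i\cos2\theta+X_i'\sin2\theta$, with independent $\mathcal N(0,\frac12)$ coefficients.

Write $\zeta=\phi'(0)$ and $\rho=\gamma\zeta$. The usual stability condition for the bulk of the linearized spectrum is $\rho<1$ [16]. The prediction of [4] for the cosine amplitude (F2 component) of the rates is a Rice distribution with $\mu_L=\zeta m$ and $\sigma_L^2=\rho^2\zeta^2m^2/2$. Including synaptic paths of all lengths replaces $\sigma_L^2$ by

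$$
\sigma_{\rm lin}^2=\sigma_L^2/(1-\rho^2).
$$

### Linear and Cosine Fractions

Let $\|y\|_N^2=N^{-1}\sum_i y_i^2$. We say that the network *settles* if

$$
\lim_{s,t\to\infty}\ \limsup_{N\to\infty}\ \mathbb E\|r(t)-r(s)\|_N^2=0.
$$

The *potential* $v_i$ is $h_i$ minus its patch average. For $y=r$ or $y=v$, the *linear fraction* is

$$
L_y=1-\lim_{t\to\infty}\lim_{N\to\infty}\ \min_{A,\,y_0}\frac{\mathbb E\|y-Ax-y_0\|_N^2}{\mathbb E\|y\|_N^2}.
$$

The matrix $A$ and the offset $y_0$ may depend on $W$ and on all parameters, but not on the assignment of preferred orientations. This covers every choice of gain in [4], with any number of synaptic paths.

The *cosine fraction* $C_y$ is the expected power in the F2 components of the curves $y_i(\theta)$, divided by their expected variance over $\theta$. Both are summed over neurons, and the same limits are taken. A linear network has $L_y=C_y=1$.

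Below, $K$ denotes a constant that may change between lines, and $\langle\cdot\rangle$ is the average over $\Delta\in[0,\pi]$.

### Mean-Field Equations

Let $x$ now denote the input to one neuron. Let $\mathcal G$ be the closed span of an infinite sequence of standard Gaussians, independent of each other and of the inputs. Fix a linear isometry $U$ from the $L^2$ space of all these variables into $\mathcal G$. For $\eta\in\mathcal G$, put

$$
H(m,\eta)=u+mx+\eta,\qquad T_m(\eta)=\gamma\,U\phi(H(m,\eta)),
$$

where $u$ is the unique number for which $\mathbb E\phi(H)=0$. By the implicit function theorem, $u$ is continuously differentiable in $m$ and $\|\eta\|^2$. Hence $T_m$ is bounded and locally Lipschitz, and

$$
\dot\eta=-\eta+T_{m_t}(\eta),\qquad \eta(0)=0,\qquad m_t=m(1-e^{-t}) \tag{2}
$$

has a unique global solution. Denote the corresponding $H$ and $u$ by $H(t)$ and $u(t)$.

These are the standard mean-field equations. We justify them by a cavity argument, because our weights are dependent and their mean is large.

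**Lemma 1.** *Drive finitely many copies of (1), sharing the same $W$, with inputs of the above types whose joint values are i.i.d. across neurons. At any finite set of times, the empirical joint law of the $x_i$ and $h_i$ in each pool converges in probability, with second moments, to that of $x$ and $H(t)$. Expected products of rates and potentials, averaged over neurons, also converge.*

*Proof.* Put $\widetilde W=W-\mathbb EW$.

*Step 1: norm.* The indicators of a uniform random subset are negatively associated [17]. An exponential moment with coefficients of one sign is therefore at most its value for independent indicators. Separating signs by Cauchy–Schwarz and applying Hoeffding's lemma gives

$$
\mathbb E\exp(\widetilde W_i\cdot y)\le\exp(K|y|^2/N).
$$

The rows are independent. A union bound over $1/4$-nets of the sphere gives $\mathbb P(\|\widetilde W\|>s)\le e^{-Ns^2/K}$ for $s\ge K$.

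*Step 2: finite iterations.* Consider

$$
\xi^k=\widetilde Wy^k,\qquad y_i^k=\Gamma_k(x_i,\xi_i^1,\dots,\xi_i^{k-1}),\qquad k\le n,
$$

with bounded Lipschitz functions $\Gamma_k$. We claim that the empirical law in each pool converges to that given by

$$
\Xi^k=\gamma U(Y^k-\mathbb EY^k),\qquad Y^k=\Gamma_k(x,\Xi^1,\dots,\Xi^{k-1}).
$$

Assume this for $n-1$. The empirical covariances of $y^1,\dots,y^n$ then converge in each pool.

Fix two neurons $i,j$, and clamp their $2n$ outputs to a point $z$ of a fixed cube containing the ranges of the $\Gamma_k$ and the origin. The resulting vectors $y^k(z)$ do not depend on the rows or inputs of $i,j$. They are $\Lambda$-Lipschitz in $z$ in Euclidean norm, where $\Lambda$ is polynomial in the norm of the remaining rows.

Given the rest of the network, $\widetilde W_i\cdot(y^k(z)-y^k(0))$ has mean zero and variance $O(\Lambda^2/N)$. It is also $O(\Lambda)$-Lipschitz in $z$. By a finite net, its supremum over the cube tends to zero in probability. The true outputs correspond to one point of the cube, so

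$$
\xi_i^k=\widetilde W_i\cdot y^k(0)+o_{\mathbb P}(1),
$$

and likewise for $j$.

We now use the central limit theorem for sampling without replacement [18]. If a fraction $\epsilon$ is sampled from $l$ uniformly bounded numbers whose empirical variance tends to $S^2$, the centered sum divided by $\sqrt l$ tends to $\mathcal N(0,\epsilon(1-\epsilon)S^2)$. Apply this to linear combinations of the $y^k(0)$, which have the same limiting covariances as the $y^k$. The variables at $i$ and $j$ converge to two independent copies of the claimed law. Exchangeability within pools gives convergence of empirical laws. The bound $|\xi_i^k|\le|\widetilde W_i\cdot y^k(0)|+K\Lambda$ gives bounded fourth moments, which completes the induction.

*Step 3: prescribed common input.* Define an auxiliary network by

$$
\tilde h=u(t)\mathbf 1+m_tx+\tilde\eta,\qquad \dot{\tilde\eta}=-\tilde\eta+\widetilde W\phi(\tilde h),\qquad\tilde\eta(0)=0.
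$$

Its Euler scheme is an iteration as in Step 2. When $\|\widetilde W\|$ and $\|x\|_N$ are bounded, the discretization error on $[0,T]$ is small uniformly in $N$. The same error estimate holds for the limiting equation in $\mathcal G$. Thus $\tilde h$ has the claimed limit.

In particular, the pool averages of $\phi(\tilde h)$ and $\phi'(\tilde h)$ tend to $0$ and $\bar\zeta(t)=\mathbb E\phi'(H(t))>0$. These averages are uniformly Lipschitz in time, so their largest error $o_N$ on $[0,T]$ tends to zero in probability.

*Step 4: actual common input.* For $i$ in patch $a$, write

$$
h_i=u(t)+z_a+m_tx_i+\eta_i^N,\qquad \dot\eta^N=-\eta^N+\widetilde Wr,
$$

with $z(0)=0$ and $\eta^N(0)=0$. Gronwall's inequality gives $e(t):=\|\eta^N-\tilde\eta\|_N\le K\int_0^t|z|$. Expanding the pool averages of $r$ gives, while $|z|\le1$,

$$
\dot z=O(1)-\sqrt N\big(\bar\zeta Mz+O(|z|^2+e+o_N)\big).
$$

Since $M+M^T$ is positive definite, the linear term absorbs the quadratic one while $|z|$ stays below a small constant. During that time,

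$$
|z(t)|\le K\Big(\int_0^t|z|+o_N+N^{-1/2}\Big).
$$

By Gronwall's inequality, with probability tending to one the constant is never reached, and $z$ and $e$ tend to zero.

Finally, $r$ is bounded and $\|v\|_N\le m\|x\|_N+K\|\widetilde W\|$. This gives the uniform integrability needed for expectations. ∎

### Stationary Tuning Curves

Suppose that the network settles. By Lemma 1, $\phi(H(t))$ is Cauchy in $L^2$, so (2) converges to a fixed point $\eta=T_m(\eta)$. Put

$$
q=\|\eta\|^2>0,\qquad \lambda=\frac{m^2}{2q}.
$$

The limiting potential is $mx+\eta$, and $\lambda$ is the ratio of its feedforward variance to its recurrent variance.

Write $\eta=\sqrt q\,Z$. Expand the normalized rate in Fourier modes and orthonormal Hermite polynomials:

$$
R(\psi,Z)=\frac{\gamma}{\sqrt q}\,\phi(u+m\cos\psi+\sqrt qZ)=\sum_{n\in\mathbb Z,\ k\ge0}b_{nk}\,e^{in\psi}\,\mathrm{He}_k(Z).
$$

The coefficients are real and even in $n$. Set $p_{0k}=b_{0k}^2$, $p_{nk}=2b_{nk}^2$ for $n\ge1$, and $P_k=\sum_{n\ge0}p_{nk}$. Then $\sum p_{nk}=1$ and $p_{00}=0$. Also $p_{10}>0$, because $\phi$ is increasing.

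Drive a second copy with phases $\psi_i+\Delta_i$. The shifts are i.i.d., independent of everything else, and possibly constant. Put $\kappa_n=\mathbb E\cos n\Delta_i$. Since $U$ is an isometry, the rates and the recurrent inputs of the two copies have the same correlation coefficient $c$. Mehler's formula gives

$$
c=\sum_{n,k\ge0}p_{nk}\,\kappa_n\,c^k,\qquad c_r=c,\qquad c_v=\frac{\lambda\kappa_1+c}{1+\lambda}. \tag{3}
$$

As in [14], the $P_k$ can be viewed as the offspring law of a branching process.

A constant shift $\Delta$ rotates the stimulus through $\Delta/2$, so

$$
C_y=\frac{2\langle c_y\cos\Delta\rangle}{\langle1-c_y\rangle}. \tag{4}
$$

At finite times, the solution of (2) depends continuously on $\Delta$. Its distance from its limit does not depend on $\Delta$. Hence $c(\Delta)\to1$ as $\Delta\to0$.

For small $\Delta\ne0$, Eq. (3) and $p_{10}>0$ give $c<G(c)$, where $G(c)=\sum_kP_kc^k$. Thus $c<1$ and $(1-G(c))/(1-c)<1$. Letting $\Delta\to0$ yields

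$$
\chi:=\gamma^2\,\mathbb E\phi'(H)^2=\sum_kkP_k\le1. \tag{5}
$$

Settling therefore implies the usual stability condition for the evoked state [6], with equality allowed. The argument is related to the two-copy criterion of [19].

Mean-square continuity in $\theta$ also lets us approximate Fourier coefficients by finite sums and apply Lemma 1 to them. The process $\eta(\theta)$ is stationary, Gaussian and independent of $\theta^*$. The F2 components of the potentials therefore have a Rice distribution with parameters

$$
\mu=m,\qquad\sigma^2=2q\langle c\cos\Delta\rangle. \tag{6}
$$

### The Best Linear Prediction

We extract the linear part by the method of noise sensitivity [20]. Give the shifts the density $(1+2\kappa\cos\Delta)/2\pi$, with $0\le\kappa\le\frac12$. Then $\kappa_1=\kappa$, and $\kappa_n=0$ for $n\ge2$.

For fixed $W$, expand $y$ in a Fourier series in $\psi_1,\dots,\psi_N$. The expected overlap of the two copies is $\sum_jV_j\kappa^j$. Here $V_j$ is the expected power of the modes with $j$ frequencies equal to $\pm1$ and all others zero. Since $y$ is even in each phase, the best $A$ and $y_0$ capture exactly $V_0+V_1$.

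The terms with $j\ge2$ total at most $\kappa^2\mathbb E\|y\|_N^2$. Convergence of the overlaps for every $\kappa$ therefore implies convergence of $V_0$ and $V_1$, in both limits.

Eq. (3) gives $|c|\,(1-\sum_kp_{0k})\le\kappa$, and then $c=p_{10}\kappa+p_{01}c+O(\kappa^2)$. Hence $V_0\to0$, and

$$
L_r=\frac{p_{10}}{1-p_{01}},\qquad L_v=\frac{\lambda+L_r}{1+\lambda},\qquad |c_y-L_y\kappa|\le\kappa^2. \tag{7}
$$

Every mode counted in $V_1$ contributes to the F2 power. Consequently,

$$
C_y\ge2\langle c_y\cos\Delta\rangle\ge L_y. \tag{8}
$$

### Weight of the Linear Component

Feedforward and recurrent inputs pass through the same nonlinearity, so $\partial_\psi R=-\sqrt{2\lambda}\,\sin\psi\,\partial_ZR$. Comparing coefficients gives

$$
n^2p_{nk}=\lambda(k+1)\,(b_{n-1,k+1}-b_{n+1,k+1})^2,\qquad n\ge1. \tag{9}
$$

We need three consequences, valid for $j\ge1$ and $0<\alpha<1$:

$$
\sum_{n\ge j}n^2p_{nk}\le2\lambda(k+1)\sum_{n\ge j-1}p_{n,k+1}, \tag{10}
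$$

$$
\sum_{n\ge2}p_{nk}\le\tfrac5{16}\lambda(k+1)(P_{k+1}-p_{0,k+1}), \tag{11}
$$

$$
(1-\alpha)p_{11}\le2\lambda p_{02}+\lambda p_{22}/\alpha. \tag{12}
$$

The first two follow from $(a-b)^2\le2a^2+2b^2$. In (11), each $b_{l,k+1}^2$ with $l\ge1$ receives a coefficient of at most $\frac24+\frac2{16}=\frac58$. The third follows from $(1-\alpha)(a-b)^2\le a^2+b^2/\alpha$.

**Lemma 2.** *If the network settles and $\lambda<1$, then $p_{10}\ge\frac12(1-\lambda)(1-p_{01})$.*

*Proof.* Let $\Sigma_0$ and $\Sigma_1$ be the sums of $p_{nk}$ and $kp_{nk}$ over all pairs other than $(1,0)$ and $(0,1)$. With $X=P_1-p_{01}$,

$$
(1+\lambda)\Sigma_1-2\Sigma_0\ \ge\ 2\lambda P_2+(1+3\lambda)P_3-(1-\lambda)X-2\sum_{n\ge2}p_{n0}.
$$

By (11), the two subtracted terms total at most $(1-\alpha)X$, where $\alpha=3\lambda/8$. By (9), $p_{22}\le\frac34\lambda P_3$. Eqs. (11) and (12) now give

$$
(1-\alpha)X\le2\lambda p_{02}+\tfrac83p_{22}+\tfrac58\lambda(P_2-p_{02})\le2\lambda P_2+2\lambda P_3.
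$$

Thus $2\Sigma_0\le(1+\lambda)\Sigma_1$. Eq. (5) says that $\Sigma_1\le1-p_{01}$. The claim follows from $p_{10}=1-p_{01}-\Sigma_0$. ∎

### Weight of the Cosine Component

**Lemma 3.** *There is an absolute constant $\lambda_0\in(0,\frac13]$ such that every network that settles with $\lambda\le\lambda_0$ has $C_v\ge\frac23$.*

*Proof.* We compare the tuning curves with a Brownian process. All constants $K$ in this proof are absolute.

*Reduction to one crossing.* Put $s=\sqrt{1-\cos\Delta}$ and $D=1-c+\lambda s^2$. By (4), the claim is

$$
\langle D\,(\cos\Delta+\tfrac13)\rangle\le0.
$$

The weight changes sign at $s_0=2/\sqrt3$, and direct integration gives $\langle s\,(\cos\Delta+\frac13)\rangle=0$. Let $w=D(s_0)/s_0$. It suffices to show that

$$
D\le ws\ \text{ for }s<s_0,\qquad D\ge ws\ \text{ for }s>s_0. \tag{13}
$$

Define $\Psi(s,c)=\sum p_{nk}\cos(n\Delta)c^k-c$. By (5) and $P_1<1$, this is strictly decreasing in $c\in[-1,1]$. Its zero is the true correlation. We evaluate it at the value that would make $D=ws$, namely

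$$
\tilde c(s)=1-s\,a(s),\qquad a(s)=w-\lambda s.
$$

*Range of the comparison curve.* Let $X'$ be the sum of $p_{nk}$ over $n\ge1$, excluding $(1,0)$. By (10), (5) and Lemma 2,

$$
X'\le2\lambda(\chi-p_{01})\le\frac{4\lambda}{1-\lambda}\,p_{10}.
$$

For small $\lambda$, therefore,

$$
\Psi(s_0,0)\le-\tfrac13p_{10}+X'<0,\qquad \Psi(s_0,-\tfrac38)\ge\tfrac1{24}p_{10}-X'>0.
$$

So $c_0=c(s_0)$ lies in $[-\frac38,0]$. Since $a(s_0)=(1-c_0)/s_0$, a sufficiently small $\lambda_0$ ensures that $0.8\le a\le1.2$ and $-0.7\le\tilde c\le1$ on $[0,\sqrt2]$.

*Divided differences.* Introduce

$$
t_n(s)=\frac{1-\cos n\Delta}{s^2},\qquad G_k(c)=\frac{c^k-1+k(1-c)}{(1-c)^2}=\sum_{j=0}^{k-2}(k-1-j)c^j.
$$

Both are nonnegative, the second by Bernoulli's inequality. Then

$$
\mathcal E(s):=\frac{\Psi(s,\tilde c)}{s^2}=(1-\chi)\frac as+\sum_{k\ge2}P_k\,a^2G_k(\tilde c)-\sum_{n\ge1,\,k\ge0}p_{nk}\,t_n\tilde c^{\,k},
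$$

and $\mathcal E(s_0)=0$. For any function $y$ of $s$, write $[y]=(y(s)-y(s_0))/(s_0-s)$. Eq. (13) follows if $[\mathcal E]\ge0$.

With $\bar s=(s+s_0)/2$ and $\bar a=a(\bar s)$, we have

$$
[a/s]>0,\quad[a^2]=2\lambda\bar a,\quad[\tilde c]=\bar a-\lambda\bar s\in[\tfrac12,2],\quad[t_1]=0,\quad[t_2]=4\bar s.
$$

The first term of $\mathcal E$ thus contributes a nonnegative amount. We bound the others in terms of $\Sigma_3=\sum_{k\ge3}kP_k$.

*Terms of the first sum with $k\ge3$.* We claim that $G_k'\ge k/20$ on $[-0.7,1]$. For $c\ge0$, the polynomial form gives $G_k'\ge k-2$. For $c=-y<0$, use

$$
(1-c)^3G_k'(c)=k(1-c)(1+c^{k-1})-2(1-c^k).
$$

The right side is at least $k-2$ for odd $k$. For even $k$ it is at least $(k-2)(1-y^k)\ge\frac34(k-2)$. Since $1.7^3<5$, the claim follows. Therefore

$$
[a^2G_k(\tilde c)]=[a^2]\,G_k(\tilde c)+a(s_0)^2[G_k(\tilde c)]\ge k/60.
$$

These terms contribute at least $\Sigma_3/60$.

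*Terms of the second sum with $n+k\ge3$.* We have $0\le t_n\le n^2$. Since $|d\cos n\Delta/d\cos\Delta|\le n^2$, also $|t_n'|\le Kn^2$ for $s\ge\frac12$. Together these give $|[t_n]|\le Kn^2$. Moreover, $|[\tilde c^{\,k}]|\le2\sum_{j\ge0}|c_0|^j\le K$. Hence $|[t_n\tilde c^{\,k}]|\le Kn^2$.

Apply (10) once for $k\ge2$, twice for $k=1$, and three times for $k=0$. This gives

$$
\sum_{n\ge1,\ n+k\ge3}n^2p_{nk}\le K\lambda\Sigma_3. \tag{14}
$$

These terms therefore contribute at least $-K\lambda\Sigma_3$.

*Remaining terms.* Their contribution is

$$
2\lambda\bar aP_2-(\bar a-\lambda\bar s)p_{11}-4\bar s\,p_{20}.
$$

By (9), $4p_{20}=\lambda(b_{11}-b_{31})^2\le\frac34\lambda p_{11}+\frac32\lambda p_{31}$. With $\alpha=\lambda\bar s/(4\bar a)$, the contribution is thus at least

$$
\bar a\big(2\lambda p_{02}-(1-\alpha)p_{11}\big)-\tfrac32\lambda\bar s\,p_{31}\ \ge\ -\frac{4\bar a^2}{\bar s}p_{22}-\tfrac32\lambda\bar s\,p_{31}\ \ge\ -K\lambda\Sigma_3.
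$$

Here we used (12), (14) and $\bar s\ge s_0/2$.

Altogether, $[\mathcal E]\ge(\frac1{60}-K\lambda)\Sigma_3\ge0$ when $\lambda_0$ is small enough. ∎

## Results

### At Least Half of the Response Is Linear

The first bound places no restriction on the strength of the coupling or of the input.

**Theorem 1.** *Every network (1) that settles satisfies*

$$
L_v\ge\frac12,\qquad L_r\ge\frac{1-\lambda}2.
$$

*Proof.* For $\lambda<1$, insert Lemma 2 into (7). For $\lambda\ge1$, use $L_r\ge0$ in (7). ∎

Some correction is unavoidable for rates, because a steep threshold can sharpen a tuning curve without any recurrence. The correction vanishes when recurrent input dominates.

### At Least Two Thirds of Weak Tuning Is Cosine

By (8), Theorem 1 already gives $C_v\ge\frac12$. Nonlinear interactions also feed the cosine component, and this raises the bound.

**Theorem 2.** *Consider networks (1) that settle.*

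*(a) If $\lambda\le\lambda_0$ or $\lambda\ge2$, then $C_v\ge\frac23$. If $\lambda\le\lambda_0$, then also $C_r\ge\frac23-\lambda$.*

*(b) For each $\phi$ there is an $m_0>0$ such that $C_v\ge\frac23$ whenever $m\le m_0$, for all admissible couplings and connection profiles. Along any sequence with fixed $\phi$ and $m\to0$,*

$$
\liminf L_r\ge\tfrac12,\qquad\liminf C_r\ge\tfrac23.
$$

*(c) For Gaussian inputs, $C_v\ge\frac23$ for every $m$.*

*Proof.* (a) For $\lambda\le\lambda_0$ use Lemma 3, and for $\lambda\ge2$ use (7) and (8). For the rates, put $w_1=2\langle c\cos\Delta\rangle$ and $w_*=\langle1-c\rangle$. Lemma 3 says that $\lambda+w_1\ge\frac23(\lambda+w_*)$. Since $w_*\ge w_1\ge L_r\ge\frac13$, we obtain $C_r=w_1/w_*\ge\frac23-\lambda$.

(b) Suppose that $m\to0$ while $\lambda$ stays bounded away from zero. Then $q\to0$ and $u\to0$, and Taylor's formula gives

$$
R-\frac{\sqrt{2\lambda}\cos\psi+Z}{\sqrt{1+\lambda}}\to0\quad\text{in }L^2.
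$$

Both $p_{10}$ and $1-p_{01}$ therefore equal $\lambda/(1+\lambda)+o(1)$. By (7) and (8), all four fractions tend to one. Hence, for small $m$, either $\lambda\le\lambda_0$ or $C_v>\frac23$. The bounds for rates follow by passing to subsequences and using (a) and Theorem 1 when $\lambda\to0$.

(c) The total input is now Gaussian. Let $d_k$ be the Hermite coefficients of the normalized rate with respect to it. Then

$$
c_v=\frac{\lambda}{1+\lambda}\cos\Delta+\sum_{k\ge1}\frac{d_k^2}{1+\lambda}\,c_v^k.
$$

This has the form of the first equation in (3), and $p_{10}$ is its only nonzero coefficient with $n\ge1$. The continuity argument for (5) gives $\sum kP_k\le1$ for these coefficients. Apply the proof of Lemma 3 with $c_v$ in place of $c$ and $\lambda$ replaced by zero. Then $X'=0$, and every negative contribution to $[\mathcal E]$ vanishes. ∎

### Stable Networks That Approach Both Bounds

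We now let the modulation and the stability margin become small together. Fix a transfer function with $\phi''(0)\ne0$ and $\phi'''(0)\le0$, and put

$$
\beta=\frac{\phi''(0)}{\zeta},\qquad\nu=-\frac{\zeta\,\phi'''(0)}{\phi''(0)^2}\ge0,\qquad\delta=1-\rho^2>0.
$$

**Theorem 3.** *For such a transfer function, let $m\to0$ and $\delta\to0$, with $\delta/m^2\to\infty$ and $\delta/(|\beta|m)\to\omega\in[0,\infty]$. Define*

$$
\vartheta=\big(\omega+\sqrt{\omega^2+1+2\nu}\,\big)^{-2}\in[0,1].
$$

*(a) Eventually the networks settle, Eq. (2) converges exponentially, and $\chi<1$.*

*(b) The tuning correlations $c_r$ and $c_v$ converge uniformly to the solution $c_\vartheta\in[-1,1]$ of*

$$
(1+\vartheta)c-\vartheta c^2=\cos\Delta.
$$

*Both linear fractions converge to $1/(1+\vartheta)$.*

*(c) The F2 components of the rates, divided by a scale $\sigma_*$, converge to the standard Rayleigh distribution, and*

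$$
\frac{\sigma_*^2}{\sigma_{\rm lin}^2}\to2\langle c_\vartheta\cos\Delta\rangle\,\big(1-(1+2\nu)\vartheta\big).
$$

*This limit is one exactly when $\omega=\infty$, and zero exactly when $\omega=0$.*

*(d) If $\phi'''(0)=0$ and $\delta=m^{3/2}$, then*

$$
L_r,L_v\to\tfrac12,\qquad C_r,C_v\to\tfrac23,\qquad\sigma_*^2\sim\frac{4\sqrt2}{3\pi}\,\frac{\zeta^2m}{|\beta|}.
$$

*The normalized tuning curves converge, in finite-dimensional distributions, to the centered Gaussian process with covariance $1-\sqrt2\,|\sin(\theta-\theta')|$.*

*Proof.* We work in the ball $\|\eta\|^2\le q_0=2m/|\beta|$ of $\mathcal G$, with input amplitudes $m'\le m$. Put $Y=m'x+\eta$ and $Q=\mathbb EY^2=O(m)$. The odd moments of $Y$ vanish, and $\mathbb E|Y|^j=O(Q^{j/2})$. Taylor expansion gives, uniformly in the ball,

$$
u=-\tfrac12\beta Q+O(Q^2),
$$

$$
\phi(H)/\zeta=(1+\beta u)Y+\tfrac12\beta(Y^2-Q)-\tfrac16\nu\beta^2Y^3+O_{L^2}(Q^2),
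$$

$$
\gamma^2\mathbb E\phi'(H)^2=\rho^2\big(1-\nu\beta^2Q+O(Q^2)\big)\le1-\delta+O(m^2)<1. \tag{15}
$$

Take two copies with the same $Q$ and correlation $c_v$. Their joint law is symmetric, and their fourth cumulants are $O(m^4)$. Hence

$$
\gamma^2\mathbb E\phi(H)\phi(H')=\rho^2\Big(Qc_v-(1+\nu)\beta^2Q^2c_v+\tfrac12\beta^2Q^2c_v^2\Big)+o(m^2). \tag{16}
$$

(a) Setting $c_v=1$ and using $Q\le q_0+m^2/2$ gives

$$
\|T_{m'}(\eta)\|^2\le Q-\tfrac12\beta^2Q^2+o(m^2)\le q_0-\tfrac32m^2+o(m^2).
$$

The ball is therefore invariant under $T_{m'}$ and under (2).

Next, differentiate in a unit direction $\xi\in\mathcal G$, and put $b=\mathbb E\eta\xi$. For smooth $\Gamma$, Gaussian integration by parts gives

$$
\mathbb E\,\Gamma(H)\xi=b\,\mathbb E\Gamma'(H),\qquad\mathbb E\,\Gamma(H)\xi^2=\mathbb E\Gamma(H)+b^2\,\mathbb E\Gamma''(H).
$$

The derivative of $u$ is thus $u'=-b(\beta+o(1))$. The derivative of $T_{m'}$ has squared norm

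$$
\gamma^2\mathbb E\big[\phi'(H)^2(\xi+u')^2\big]=\gamma^2\mathbb E\phi'(H)^2-\rho^2b^2\big((1+2\nu)\beta^2+o(1)\big).
$$

By (15), all maps $T_{m'}$ contract the ball with a common constant $\ell<1$. If $\eta_*$ is the fixed point of $T_m$, then

$$
\frac{d}{dt}\|\eta-\eta_*\|\le-(1-\ell)\|\eta-\eta_*\|+Ke^{-t}.
$$

Together with Lemma 1 and (15), this proves (a).

(b) At the fixed point, the left side of (16) equals $Qc_v-m^2\kappa_1/2$. With $\vartheta_m=\beta^2Q^2/m^2$, we obtain

$$
\kappa_1=\Big(\frac{2\delta Q}{m^2}+2(1+\nu)\vartheta_m\Big)c_v-\vartheta_mc_v^2+o(1).
$$

For identical copies this becomes

$$
1=\frac{2\delta}{|\beta|m}\sqrt{\vartheta_m}+(1+2\nu)\vartheta_m+o(1). \tag{17}
$$

Thus $\vartheta_m\to\vartheta$, and $\kappa_1=(1+\vartheta)c_v-\vartheta c_v^2+o(1)$ uniformly. This quadratic is strictly increasing on $[-1,1]$, so $c_v$ converges uniformly.

Eq. (17) also gives $m^2/Q=O(\delta+Q)\to0$. Hence $\lambda\to0$, and $c_r$ has the same limit as $c_v$. For the random shifts used in (7), the limiting correlation is $\kappa/(1+\vartheta)+O(\kappa^2)$. The uniform error bound in (7) gives $L_y\to1/(1+\vartheta)$.

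(c) We have $\phi(H)/(\zeta\sqrt Q)-\eta/\sqrt q\to0$ in $L^2$, and $m/\sqrt q\to0$. Eq. (6) then gives the Rayleigh limit, with $\sigma_*^2=2\zeta^2Q\langle c_\vartheta\cos\Delta\rangle$. By (17), $2\delta Q/m^2\to1-(1+2\nu)\vartheta$, which gives the stated ratio. The last assertion follows because $\frac12\le2\langle c_\vartheta\cos\Delta\rangle\le1$, with the value one at $\vartheta=0$.

(d) Here $\omega=\nu=0$, so $\vartheta=1$ and $Q\sim m/|\beta|$. The limiting correlation is

$$
c_1(\Delta)=1-\sqrt2\,\Big|\sin\frac\Delta2\Big|=1-\frac{2\sqrt2}{\pi}+\frac{4\sqrt2}{\pi}\sum_{n\ge1}\frac{\cos n\Delta}{4n^2-1}.
$$

Harmonic $n$ carries the share $2/(4n^2-1)$ of the tuning variance, which is $\frac23$ for $n=1$. Gaussianity follows from the approximation in (c). ∎

The proof of settling and of the limiting tuning correlation uses only symmetry and moment bounds of the input. It applies unchanged to Gaussian inputs, so Theorem 2(c) is sharp as well.

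### Integrate-and-Fire Transfer Function

The extremal networks do not require an artificial neuron. The stationary rate of the leaky integrate-and-fire neuron used in [4] can be written as

$$
\frac1{F(\mu,\sigma)}=t_{\rm ref}+\tau\int_0^\infty e^{-z^2}\,\frac{e^{2\tilde V_{\rm th}z}-e^{2\tilde V_0z}}{z}\,dz,
$$

with $\tilde V_{\rm th}=(V_{\rm th}-\mu)/\sigma$ and $\tilde V_0=(V_0-\mu)/\sigma$. We hold $\sigma$ at its baseline value, as in the linear theory of [4], and take $\phi(h)=F(\mu_b+h,\sigma_b)-r_b$ with $r_b=F(\mu_b,\sigma_b)$.

The function $F$ increases from $0$ to $1/t_{\rm ref}$, with positive slope. As $\mu\to+\infty$, the integral and its derivatives vanish. As $\mu\to-\infty$, the integral grows faster than any power of $|\mu|$, and its derivatives exceed it by at most polynomial factors. All derivatives of $F$ therefore vanish at both ends, and $\phi$ is admissible.

It follows that $\partial_\mu^2F$ attains a positive maximum. Choosing $\mu_b$ there gives $\phi''(0)>0$ and $\phi'''(0)=0$. **For every $\sigma_b>0$, the integrate-and-fire transfer function thus has an operating point to which Theorem 3(d) applies.**

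One may also ask that $\sigma_b$ be compatible with the noise that the network itself would generate. For $B=1$ and connection probability $\epsilon$, the recurrent part of $\sigma_b^2$ in [4] is $\gamma^2r_b/(\tau(1-\epsilon))$. Values of $\rho$ up to one are then compatible with $\sigma_b$ if

$$
(1-\epsilon)\,\tau\sigma_b^2\zeta^2/r_b>1, \tag{18}
$$

with untuned external input supplying the remaining mean and variance.

This can be arranged for large $\sigma_b$. Let $y$ be the value of $\tilde V_{\rm th}$ at which $F=1/(2t_{\rm ref})$. Then $y\to\infty$ as $\sigma_b\to\infty$. Setting $\tilde V_{\rm th}=y-\xi/(2y)$ multiplies the integrand by $e^{-\xi z/y}$, and the integrand is concentrated at $z=y+O(1)$ with Gaussian tails. Hence $t_{\rm ref}F\to(1+e^{-\xi})^{-1}$ locally uniformly, with all derivatives. The third derivative of this limit has a simple zero at which the second is positive. That zero persists for large $\sigma_b$, and there the left side of (18) grows like $y^2$.

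## Discussion

In large random rate networks, reaching a stationary response guarantees that one half of the variance of the potentials is linear in the input. For weakly tuned or Gaussian inputs, it also guarantees that two thirds of their tuning variance is cosine. This gives a precise form to the proposal of Sadeh and Rotter [4] that linear mechanisms dominate. It also limits that proposal, since no choice of gain or response matrix can raise the guarantee.

### Range of Validity of Linear Tuning

Weak input and a stable baseline are not enough to make the response linear. Under the conditions of Theorem 3, the linear description becomes exact if and only if $m\ll1-\rho^2$. In the extremal networks, each neuron explores a vanishing part of its transfer function. The network nevertheless amplifies the small quadratic distortions until they carry as much variance as the linear response.

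The parameters reported for the first network of [4] give $\rho\approx0.62$. This is far from the regime of Theorem 3, so our examples do not conflict with the agreement found there.

### Distribution and Shape of Tuning Curves

By (6), the F2 components of the potentials follow a Rice distribution in every network that settles. That form alone is therefore no evidence of linear processing. Its scale is more informative. In the extremal networks it is of order $\sqrt m$, whereas the formula of [4] gives order $m$. Compressive responses near an instability are familiar from other systems [21].

The shape of the tuning curves provides a second test. The limiting process in Theorem 3(d) has the increments of Lévy's Brownian field restricted to a circle. Its first three harmonics carry $2/3$, $2/15$ and $2/35$ of the tuning variance, although every input is a pure cosine.

### Future Directions

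Three questions remain open. First, for inputs of equal amplitude, we have not proved $C_v\ge\frac23$ in the intermediate range $\lambda_0<\lambda<2$ when the modulation is strong. The bound $\frac12$ still holds there.

Second, our statements take $N\to\infty$ first. Stability of the examples means that $\rho<1$, that $\chi<1$, and that the limiting dynamics converges exponentially. We have not controlled individual eigenvalues at finite $N$, or estimated the network size needed to approach the constants.

Third, the results concern rate equations. Extending them to spiking dynamics would require control of temporal correlations in the recurrent input, which the stationary transfer function omits.
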